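# Oblivious Low-Error Reductions from 0-1 Integer Programming to Orthogonal Vectors Need Quadratic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kush and Srinivasan solve 0-1 Integer Programming by reducing it to Orthogonal Vectors. Their reduction is *oblivious*: the vector given to a half-assignment depends only on its partial sums. With $m$ inequalities, $M$-bit partial sums, and probability $\varepsilon$ of losing a solution, it has dimension $O(m^2M^2/\varepsilon)$. In contrast, dimension $m$ suffices for a CNF with $m$ clauses.

We show that their bound is optimal among all oblivious reductions, up to polylogarithmic factors, provided that $\varepsilon\le (mM)^{-\Omega(1)}$ and $M$ is at least a sufficiently large power of $\log(mM/\varepsilon)$.

Small error is not needed for oblivious reductions that, like theirs, treat the inequalities separately and never create false solutions. When $m$ and $M$ are polynomially related, such reductions need dimension $\tilde\Omega(m^2M^2)$, even with constant error or polynomially many output instances.

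The case $m=1$ shows that the Arthur–Merlin communication complexity of Greater-Than on $M$ bits, with soundness error $\varepsilon=M^{-\Theta(1)}$, is $2\log M+\log(1/\varepsilon)\pm O(\log\log M)$.

**Keywords and phrases** 0-1 Integer Programming, Orthogonal Vectors, Arthur–Merlin communication, Greater-Than

## 1 The dimension of a reduction to Orthogonal Vectors

Consider a 0-1 Integer Program with $m$ inequalities, and divide its variables into two halves. An assignment to the first half gives a vector $x$, where $x_i$ is the $i$th threshold minus that half's contribution to the $i$th inequality. An assignment to the second half gives the vector $y$ of its contributions. After a shift, checking the combined assignment is the following problem (cf. [8]).

**Input:** Vectors $x,y\in\{0,\dots,2^M-1\}^m$.

**Output:** Whether $(x,y)$ is *feasible*, that is, whether $x_i\le y_i$ for all $i$.

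With $n$ variables, the bit length of the partial sums exceeds that of the coefficients by $O(\log n)$. Conversely, every pair $(x,y)$ as above arises from a program with $M$-bit coefficients.

Kush and Srinivasan [9] map $x$ and $y$ to Boolean vectors so that feasibility becomes orthogonality, and then run an algorithm for Orthogonal Vectors. We write Boolean vectors as sets.

▶ **Definition 1.** An *oblivious reduction* of dimension $d$ is a distribution over pairs of maps $A,B:\{0,\dots,2^M-1\}^m\to 2^{[d]}$. It *accepts* $(x,y)$ if $A(x)\cap B(y)=\emptyset$. It has *success probability* $p$ if it accepts each feasible pair with probability at least $p$. It is *sound* if it never accepts an infeasible pair.

The construction of [9] is sound, and reaches success probability $1-\varepsilon$ in dimension $O(m^2M^2/\varepsilon)$. One factor of $mM$ counts the bit positions at which a violation can occur. The other pays for a union bound over hash collisions. The standard reduction for CNFs [15] needs just one dimension per clause, so it is natural to ask whether the second factor can be avoided.

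Since Alice can send $A(x)$ to Bob, the one-way communication bound for Augmented Index [10] gives $d=\Omega(mM)$. We know of no earlier bound with a superlinear dependence on $m$ or $M$. Our main theorem shows that, for small error, both factors are necessary. It does not require the reduction to be sound or efficiently computable.

▶ **Theorem 2** (Main theorem). *There is an absolute constant $c$ for which the following holds. Let $k,m\ge1$ and $M\ge2$ be integers, let $0<\varepsilon\le1/2$, and put $\Lambda=\log(mM/\varepsilon)$. Assume that $\varepsilon\le(mM)^{-1/k}$ and $M\ge\Lambda^{ck^2}$. If an oblivious reduction has success probability $1-\varepsilon$ and accepts each infeasible pair with probability at most $1/2$, then*
$$d\ \ge\ \frac{m^2M^2}{\varepsilon\,\Lambda^{ck^2}}.$$

Some lower bound on $M$ is necessary, since unary encoding gives an errorless reduction of dimension $m2^M$.

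The results of [9] are stated for constant error and for deterministic reductions to polynomially many instances. Our second theorem covers both settings. Say that a reduction *splits into $g$ parts* if the inequalities are divided into $g$ fixed groups of equal size and, for every outcome of the coins, each of the $d$ output coordinates depends on only one group (the same one for $A$ and $B$). The reduction of [9] splits into $m$ parts.

▶ **Theorem 3.** *Let $k\ge1$ be an integer, let $s\ge1$, and put $\Lambda=\log(mM)$. Assume that $g\ge4s\,(mM/g)^{1/k}$ and $M\ge\Lambda^{ck^2}$. Every sound oblivious reduction that splits into $g$ parts and has success probability $2^{-s}$ satisfies*
$$d\ \ge\ \frac{m^2M^2}{4s\,\Lambda^{ck^2}}.$$

For constant $k$, both theorems are tight up to the polylogarithmic factor (Section 2.2). A deterministic reduction with $K$ output instances gives success probability $1/K$, by choosing an instance at random. Thus, for $m=M^{\Theta(1)}$, the dimension in Lemmas 8 and 9 of [9] is nearly optimal among sound oblivious reductions that treat the inequalities separately.

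An oblivious reduction is also an Arthur–Merlin protocol for infeasibility, of cost $\log d$: after the public coins are tossed, Merlin names an element of $A(x)\cap B(y)$. Every protocol in this standard form (see [6]) arises in this way. Taking $m=1$ gives the following.

▶ **Corollary 4.** *For $\varepsilon=M^{-\Theta(1)}$, the Arthur–Merlin communication complexity of Greater-Than on $M$ bits with soundness error $\varepsilon$ is $2\log M+\log(1/\varepsilon)\pm O(\log\log M)$. This holds for every completeness between $1/2$ and $1$.*

### 1.1 Techniques.

We divide the input into $N\approx mM/\mathrm{polylog}$ words. For each word, we modify Bob's input so that this word causes a violation, and record an element of $A(x)$ that detects it. This gives Alice $N$ *labels*. Bob gets $N$ labels in the same way. We construct a distribution on feasible pairs for which the two lists of labels are conditionally independent and have nearly the same marginals. We then expect at least about $N^2/d$ collisions between the lists, and any collision causes a false rejection.

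This bounds an expectation, whereas we need to bound a probability. An arbitrary reduction might concentrate all its collisions on a rare event. Most of the proof is spent ruling this out.

Roughly, if collisions come in large clusters, then a sparse sample of one player's labels helps to predict the others. The sample reveals almost nothing about a typical short interval of words, so on such an interval it can be treated as public randomness. This gives a smaller instance whose labels are even more predictable. Each repetition gains a factor of about $1/\varepsilon$, so only $O(k)$ repetitions are possible. We present this argument as an induction.

### 1.2 Related work.

Chan [5] reduces dominance to Orthogonal Vectors using range trees built from the input lists. That reduction is not oblivious, and our theorems do not apply to it. Nor do they give lower bounds on running time. Chen and Williams [7] derive reductions to Orthogonal Vectors from $\Sigma_2$ protocols, and Chen and Wang [6] derive algorithms from Arthur–Merlin protocols.

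The usual way to prove a quadratic lower bound on $d$ is to compose the reduction with a protocol of cost $\tilde O(\sqrt d)$ for Disjointness, either quantum [1] or classical under a product distribution [3]. Comparing two numbers costs only $O(\log M)$ bits [12], so this cannot give a polynomial dependence on $M$. The approximate rank of Greater-Than is known to be $\Omega(M^2)$ [2]. This does not give our bound either, as Disjointness itself has approximate rank exponential in $\sqrt d$.

Our distribution is a relative of the common-prefix distribution for Greater-Than [4]. Lemma 8 adapts the message-removal step of round elimination [10, 14]. Conditioning on a random sample to control correlations is the idea behind the pinning lemmas of [11, 13].

## 2 Preliminaries

Logarithms are to base 2, and all random variables take finitely many values. When $N$ is a power of two, a *dyadic interval* is a set $(t,t+D]\subseteq[N]$, where $D$ is a power of two dividing $t$.

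### 2.1 Information

We use the chain rule and the following consequence of Pinsker's inequality.

▶ **Fact 5.** The law of $(U,V,W)$ is within statistical distance $\sqrt{I(U;V\mid W)}$ of the law in which $U$ and $V$ are drawn independently given $W$.

### 2.2 The upper bound

We recall the construction of [9], here with fully random hash functions $H_{i,p}$ into $[w]$. Write $x_i(p)$ for the $p$th most significant bit of $x_i$, and $x_i(<p)$ for the bits before it. Set
$$A(x)=\{(i,p,H_{i,p}(x_i(<p))):x_i(p)=1\},\qquad B(y)=\{(i,p,H_{i,p}(y_i(<p))):y_i(p)=0\}.$$
This is sound, has dimension $mMw$, and has success probability $(1-1/w)^{mM}$. The choices $w=\lceil mM/\varepsilon\rceil$ and $w=\lceil2mM/s\rceil$ match Theorems 2 and 3.

### 2.3 Parameters

Until Section 5, we assume the hypotheses of Theorem 2 with $c$ large. We may also assume $d\le(mM)^2/\varepsilon$. Set
$$\nu=\lceil3\Lambda\rceil,\qquad S=4k+2,\qquad\delta=\nu^{-3S-1},\qquad L_p=\delta^{-3(p+1)},\qquad Q=2^\nu.$$
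Then $\nu\ge100$ and $\log(d+1)\le\nu$. Throughout, $N\le mM$ is a power of two, so dyadic intervals have at most $\nu$ different lengths.

## 3 A hard distribution and its labels

### 3.1 Systems and cuts

A *word* is a string over $\mathbb Z_Q$. For a nonempty word $w$, let $w^+$ and $w^-$ be obtained by adding $1$ and $-1$ to its last symbol.

Fix a size $N$ and a *depth* $r\ge0$. For each dyadic interval $I$ and each $p\in\{0,\dots,r\}$, choose an independent uniform *offset* $\xi_{I,p}\in[L_p]$. The *level* of $j\in[N]$ is
$$\ell_j=\sum_{I\ni j}\ \sum_{p\le r}\xi_{I,p},$$
so $1\le\ell_j\le2\nu L_r$. A *cut* $\zeta$ consists of the offsets and independent uniform strings $u_j\in\mathbb Z_Q^{\ell_j}$.

▶ **Definition 6.** A *system* of size $N$ and depth $r$ has a public random variable $\omega$, independent of the cut. The value of $\omega$ determines:

- $N$ word lengths, each larger than every possible level;
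- two randomized maps $A,B$ from $N$-tuples of words of these lengths to subsets of $[d]$.

Each evaluation of a map uses fresh private coins.

Among the words of the $j$th length, let $X_j$ consist of those beginning with $u_j$, and $Y_j$ of those beginning with $u_j^+$. A *row* is a uniform $x\in\prod_jX_j$, and a *column* is a uniform $y\in\prod_jY_j$. Equivalently, given $\omega$, the row is uniform and independent of the offsets, and the $u_j$ are read off from it.

For $0\le t<N$, the *$t$th hybrid* is the pair $(x,(x_{\le t},y_{>t}))$, where the row $x$ and the column $y$ are independent given $(\omega,\zeta)$. A system is *admissible* if, on each hybrid, the two sets intersect with probability at most $2\varepsilon$. This probability is over all the random choices.

### 3.2 Labels

In the *row experiment*, we draw $\omega$, $\zeta$, a row $x$, and one set $A(x)$. For each $j$ we then draw a fresh column $y$ and define the label
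$$h_j=\min\big(A(x)\cap B(x_{<j},x_j^-,y_{>j})\big),$$
with $\min\emptyset=\bot$. In the *column experiment*, we draw a column $y$ and one set $B(y)$. With a fresh row $x$ for each $j$, we define
$$h'_j=\min\big(A(y_{<j},y_j^+,x_{>j})\cap B(y)\big).$$

The *mirror* of a system has the maps $x\mapsto B(-x)$ and $y\mapsto A(-y)$. Replacing each $u_j$ by $-(u_j^+)$ identifies its row experiment with the original column experiment. It also identifies the laws of the hybrids, so the mirror of an admissible system is admissible.

▶ **Lemma 7.** *In any system, if $\Omega\subseteq[d]$ is determined by $(\omega,\zeta)$, then $\Pr[h_j\in\Omega]\le\Pr[h'_j\in\Omega]+2\delta$ for every $j$.*

**Proof.** Partition $[j]$ into at most $\nu$ dyadic intervals $I$. Their offsets $\xi_{I,0}$ do not affect levels after $j$. Fix $\omega$, all other offsets, and $u_{>j}$. For a tuple $v$ of $j$ words, let
$$F(v)=\min\big(A(v,x_{>j})\cap B(v_{<j},v_j^-,y_{>j})\big),$$
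with fresh $x_{>j}$ and $y_{>j}$. Given the cut, $h_j$ has the law of $F(v)$ for uniform $v\in\prod_{i\le j}X_i$. Since the last symbol of a word lies beyond its level, $h_j'$ has the law of $F(v)$ for uniform $v\in\prod_{i\le j}Y_i$.

Now let $v$ be uniform over all tuples. Let $\Psi(\lambda)\in[0,\nu]$ be the mutual information between $F(v)$ and the prefixes of $v_1,\dots,v_j$ of lengths $\lambda_1,\dots,\lambda_j$. Pass from $\ell$ to $\ell-\mathbf1$ by lowering the levels on one interval $I$ at a time. The average of each decrease of $\Psi$ over $\xi_{I,0}$ telescopes, and is at most $\nu/L_0$. Hence
$$\mathbb E[\Psi(\ell)-\Psi(\ell-\mathbf1)]\le\nu^2/L_0\le\delta^2.$$

By Fact 5, the law of $F(v)$ given the prefixes $(u_i)_{i\le j}$ is, on average, within $\delta$ of its law given these prefixes without their last symbols. The same holds for $(u_i^+)_{i\le j}$, which is also uniform and has the same shortened prefixes. The triangle inequality finishes the proof. ◀

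### 3.3 Hints and restrictions

A *hint* is a random variable $\sigma$ generated jointly with $A(x)$ from $\omega$, $x$ and private coins. It has no other access to the cut. Its *rate* is $\kappa=I(\sigma;x\mid\omega,\zeta)/N$. In the row experiment we write
$$\mathcal F_t=(\omega,\zeta,\sigma,x_{\le t}).$$

Let $J=(t,t+\mu]$ be dyadic, and let $r'$ be at most the depth of the system. Call $\xi_{I,p}$ *inner* if $I\subseteq J$ and $p\le r'$, and *outer* otherwise. For $j\in J$, let $o_j<\ell_j$ be the sum of the outer offsets in $\ell_j$.

The *restriction to $(J,r')$* is the following system of size $\mu$ and depth $r'$. Its public variable $\omega_J$ consists of $\omega$, the outer offsets, $x_{\le t}$, the strings $u_j$ for $j>t+\mu$, and the first $o_j$ symbols of $u_j$ for $j\in J$. Its words are the words indexed by $J$, with these public prefixes removed. Its maps first restore the prefixes and put $x_{\le t}$ in front. They then fill the positions after $J$ with fresh samples from $X_j$ (for $A$) or $Y_j$ (for $B$), and apply the original maps.

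The inner offsets and the remaining symbols of the $u_j$, $j\in J$, form a cut $\zeta_J$ independent of $\omega_J$. The following properties come directly from the definition.

- The pair $(\omega_J,\zeta_J)$ carries the same information as $(\omega,\zeta,x_{\le t})$.
- The row labels of the restriction are $(h_j)_{j\in J}$. Its hybrids are hybrids of the original system, so admissibility is inherited.
- A hint $\sigma$ remains a hint, of rate $\kappa_J=I(\sigma;x_J\mid\omega,\zeta,x_{\le t})/\mu$. By the chain rule, the average of $\kappa_J$ over the dyadic intervals of any fixed length is $\kappa$.

At the price of one unit of depth, a hint that says little about $J$ can be made public.

▶ **Lemma 8.** *Take an admissible system of depth $r+1$ with a hint $\sigma$, and restrict it to $(J,r)$, where $J=(t,t+\mu]$. There is an admissible system $\mathcal S_J$ of size $\mu$ and depth $r$ with public variable $(\omega_J,\sigma)$ and the same map $B$ as the restriction. The joint law of its public variable, cut and row labels is within*
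$$\Delta_J=\delta+\sqrt{\kappa_J\mu}$$
*of the original law of $(\mathcal F_t,(h_j)_{j\in J})$.*

**Proof.** Fix the levels after $J$. For $\lambda=(\lambda_j)_{j\in J}$, put
$$f(\lambda)=I(\sigma;x_J\mid\omega,\ x_{\le t},\ u_{>t+\mu},\ \text{the first $\lambda_j$ symbols of $x_j$ for each }j\in J).$$
This is non-increasing in $\lambda$. The offsets are independent of $(\omega,x,\sigma)$, so averaging over all offsets gives $\mathbb Ef(\ell_J)=\kappa_J\mu$.

Let $T=2\nu L_r$, so that $\ell_j-T\le o_j$ on $J$. If $\xi_{J,r+1}>T$, lowering this offset by $T$ gives an equally likely outcome. In that outcome the levels outside $J$ are unchanged, and the level of each $j\in J$ is at most $o_j$. The lowering is injective, so
$$\mathbb E\min(1,f(o))\le T/L_{r+1}+\kappa_J\mu\le\delta^2+\kappa_J\mu.$$
By Fact 5 and concavity, drawing $\sigma$ from its law given $\omega_J$ alone changes the law of $(\omega_J,\zeta_J,x_J,\sigma)$ by at most $\Delta_J$.

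In $\mathcal S_J$, the variable $\sigma$ is drawn in this way. On input $x_J$, the first map proceeds with probability
$$\min\left(1,\ \frac{\Pr[\sigma\mid\omega_J,x_J]}{\Pr[\sigma\mid\omega_J]}\right)$$
and samples from the conditional law of $A(x)$ given $(\omega_J,x_J,\sigma)$. Otherwise it aborts and outputs $\emptyset$.

The probability of reaching a value of $(\omega_J,\zeta_J,x_J,\sigma)$ without aborting is the minimum of its probabilities under the old and new laws. So we can couple $\mathcal S_J$ with the restriction so that they agree unless there is an abort, which has probability at most $\Delta_J$. An abort creates no intersection, so $\mathcal S_J$ is admissible. ◀

## 4 The lower bound

For $e\in[d]$, define in the row experiment
$$a^t(e)=\mathbb E\big[\#\{j>t:h_j=e\}\mid\mathcal F_t\big].$$
For a power of two $D\le N$, call $j$ *$(D,\Gamma)$-heavy* if $h_j\ne\bot$ and $a^t(h_j)>\Gamma/D$, where $(t,t+D]$ is the dyadic interval of length $D$ containing $j$. Define
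$$\Gamma_0=(mM)^2,\qquad\Gamma_{r+1}=\varepsilon\delta^{-10}(1+\Gamma_r).$$

▶ **Proposition 9.** *Let $0\le r\le S$. Take an admissible system of size $N$ and depth $r$, a hint of rate $\kappa$, and a power of two $\mu\le N$. The expected fraction of $(\mu,\Gamma_r)$-heavy indices is at most $\nu^{3r}(\delta+\sqrt{\kappa\mu})$.*

The proof is by induction on $r$. We first show that the induction hypothesis controls pairs of labels.

▶ **Lemma 10.** *Assume Proposition 9 for $r$. Take an admissible system of depth at least $r$, a hint of rate $\kappa$, and a power of two $\mu\le N$. Put $\gamma=\delta+\sqrt{\kappa\mu}$. From the outcome of the row experiment one can define a set of kept indices and, for each $D\in\{1,2,4,\dots,\mu\}$, a symmetric relation "$D$-linked" on $[N]$, with the following properties.*

1. *The expected fraction of indices that are not kept is at most $17\nu^{3r+2}\gamma$.*
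2. *Any two indices, possibly equal, in a dyadic interval of length $D$ are $D$-linked. Each kept index is $D$-linked to at most $D/\delta^4$ kept indices.*
3. *For every multiple $t$ of $\mu$ and all $e,e'\in[d]$,*
$$\mathbb E\big[\#\{t<i<j:\ i,j\text{ are not $D$-linked},\ h_i=e',\ h_j=e\}\mid\mathcal F_t\big]\le\frac{2\nu\Gamma_r}{D}\,a^t(e).$$

**Proof.** Fix $D$, and fix a dyadic interval with left half $I_1$ and right half $I_2$, where $|I_1|\ge D$. Independently of the experiment, let $\Pi$ contain each index of $I_2$ independently with probability $\rho=\delta^2/(\nu D)$.

Given $\omega$, $x$ and $A(x)$, generating $h_j$ requires only the part $u_{>j}$ of the cut. Thus $(\sigma,\Pi,h_\Pi)$ is a hint for the restriction to $(I_1,r)$. Its rate is at most $\kappa_{I_1}+\rho\nu=\kappa_{I_1}+\delta^2/D$. Call $i\in I_1$ *exposed* if it is $(D,\Gamma_r)$-heavy in this restriction with this hint.

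By Proposition 9, the expected fraction of exposed indices in $I_1$ is at most $\nu^{3r}(2\delta+\sqrt{\kappa_{I_1}\mu})$. By concavity, all the intervals $I_1$ of one length together have at most $2\nu^{3r}\gamma N$ exposed indices in expectation.

*Defining the links.* Fix the outcome of the row experiment, so that only $\Pi$ is random. Declare $i\in I_1$ and $j\in I_2$ to be $D$-linked if
$$\Pr_\Pi[i\text{ is exposed}\mid j\in\Pi]>1/2.$$
Doing this for all the intervals decides every pair that does not lie in a common dyadic interval of length $D$. The remaining pairs are linked automatically.

*Properties 1 and 2.* Let $q_i=\Pr_\Pi[i\text{ is exposed}]$. Suppose that $i$ is linked to at least $1/\rho$ indices of $I_2$, and let $V$ count those that fall in $\Pi$. Then $\mathbb EV\ge1$, so $\mathbb EV^2\le2(\mathbb EV)^2$. By Cauchy–Schwarz,
$$\tfrac12\mathbb EV<\mathbb E[V\cdot\mathbf 1_{i\text{ is exposed}}]\le\sqrt{2q_i}\;\mathbb EV,$$
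and hence $q_i>1/8$.

Discard every $i$ for which $q_i>1/8$ for some $D$ and some interval. By Markov's inequality, this discards at most $16\nu^{3r+2}\gamma N$ indices in expectation. For each $D$, a surviving index has at most $\nu/\rho=\nu^2D/\delta^2$ non-automatic links to later indices.

Next, for each $D$, discard the indices that receive more than $\nu^2D/\delta^3$ of these links. There are at most $\delta N$ of them for each $D$. Keep all other indices. This gives Property 1, and Property 2 follows from $1+\nu^2/\delta^2+\nu^2/\delta^3\le\delta^{-4}$.

*Property 3.* Fix $I_1$ and $I_2$. We claim that
$$\mathbb E\big[\#\{i\in I_1:\ i>t,\ h_i=e',\ i\text{ is not exposed}\}\mid\mathcal F_t,\Pi,h_\Pi\big]\le\Gamma_r/D.\tag{1}$$
Go through the dyadic intervals $(\tau,\tau+D]\subseteq I_1$ with $\tau\ge t$ in order. Stop at the first $\tau$ for which the expected number of occurrences of $e'$ in $I_1$ after $\tau$, given $(\mathcal F_\tau,\Pi,h_\Pi)$, is at most $\Gamma_r/D$. Every index counted in (1) comes after this stopping time, which proves the claim.

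Now fix $j\in I_2$ with $j>t$, and condition $\Pi$ to contain $j$. Each $i\in I_1$ that is not linked to $j$ is then unexposed with probability at least $1/2$. Also, the event $h_j=e$ is determined by $(\Pi,h_\Pi)$. By (1), the pairs $(i,j)$ with $i\in I_1$ contribute at most $(2\Gamma_r/D)\Pr[h_j=e\mid\mathcal F_t]$ to the count in Property 3. Sum over $j$ and over the at most $\nu$ right halves containing $j$. ◀

**Proof of Proposition 9.** For $r=0$ no index is heavy, since $a^t(e)\le N\le\Gamma_0/\mu$.

Assume the statement for $r$, and take a system of depth $r+1$. Put $\gamma=\delta+\sqrt{\kappa\mu}$ and $\alpha=17\nu^{3r+2}\gamma$. Apply Lemma 10 to this system. For each dyadic $J=(t,t+\mu]$, also apply Lemma 10, with no hint, to the mirror of the system $\mathcal S_J$ of Lemma 8.

Fix $J$, and identify the public variable and cut of $\mathcal S_J$ with $\mathcal F_t$. Write $a=a^t$. Let $b(e)$ be the expected number of column labels of $\mathcal S_J$ equal to $e$, given its public variable and cut. Let $\tilde a$ and $\tilde b$ be the versions of $a$ and $b$ that count only kept indices. All four are functions of $\mathcal F_t$. Define
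$$\Omega_t=\{e:\ a(e)>\Gamma_{r+1}/\mu,\ \ \tilde a(e)\ge a(e)/2\},\qquad\Omega'_t=\{e\in\Omega_t:\ \tilde b(e)\ge b(e)/2\}.$$
Take both sets to be empty at values of $\mathcal F_t$ that are impossible in the original experiment. We write $b(\Omega)$ for $\sum_{e\in\Omega}b(e)$.

*Step 1: counting collisions.* Run the original row experiment. At the resulting value of $\mathcal F_t$, run the column experiment of $\mathcal S_J$ with fresh randomness. The two experiments are independent given $\mathcal F_t$.

A *collision* is a pair $(j,i)$, where $j>t$ is a kept row index, $i\in J$ is a kept column index, and $h_j=h'_i\in\Omega'_t$. Let $Z$ be the number of collisions. The row and the completed column form the $t$th hybrid, and a collision makes their sets intersect. Thus $\Pr[Z>0]\le2\varepsilon$.

Condition on $\mathcal F_t$, and put $W=\sum_{e\in\Omega'_t}a(e)b(e)$. Then $W/4\le\mathbb EZ\le W$. The variable $Z^2$ counts ordered pairs of collisions, each of which gives a pair of row indices and a pair of column indices. The cases where both pairs are $1$-linked contribute at most $\delta^{-8}W$ to $\mathbb EZ^2$.

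In any other case, let $D\le\mu$ be largest such that one of the pairs is not $D$-linked. If $D<\mu$, the other pair is $2D$-linked. If $D=\mu$, the unlinked pair is the row pair, and the column pair is $\mu$-linked. In both cases, given one index of the other pair, Property 2 leaves at most $2D/\delta^4$ choices for the second.

Suppose that the row pair is the unlinked one, and that its later index has label $e$. Fix the column pair, which determines the other label $e'$, and apply Property 3. For each $D$ and each order of the two collisions, the expected contribution is at most
$$\sum_{e\in\Omega'_t}\frac{2\nu\Gamma_r}{D}\,a(e)\cdot\frac{2D}{\delta^4}\,b(e)=4\nu\delta^{-4}\Gamma_rW.$$
The same bound holds with rows and columns exchanged. There are two orders, two sides and at most $\nu$ values of $D$, so
$$\mathbb EZ^2\le(\delta^{-8}+16\nu^2\delta^{-4}\Gamma_r)W\le\delta^{-8}(1+\Gamma_r)W.$$

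The inequality $(\mathbb EZ)^2\le\Pr[Z>0]\cdot\mathbb EZ^2$ now gives $W\le16\delta^{-8}(1+\Gamma_r)\Pr[Z>0\mid\mathcal F_t]$. Removing the conditioning, we get $\mathbb EW\le32\delta^2\Gamma_{r+1}$. Since $a(e)>\Gamma_{r+1}/\mu$ on $\Omega'_t$,
$$\mathbb E\,b(\Omega'_t)\le32\delta^2\mu\le\delta\mu.\tag{2}$$

*Step 2: returning to row labels.* Write $\mathbb E_J$ for expectation in $\mathcal S_J$. By Lemma 8, followed by Lemma 7 applied to $\mathcal S_J$,
$$\mathbb E\,\#\{j\in J:h_j\in\Omega_t\}\le\mathbb E_J\,b(\Omega_t)+(\Delta_J+2\delta)\mu.$$
On $\Omega_t\setminus\Omega'_t$ we have $b\le2(b-\tilde b)$, so Property 1 gives $\mathbb E_J\,b(\Omega_t\setminus\Omega'_t)\le2\alpha\mu$. Since $b(\Omega'_t)\le\mu$, Lemma 8 and (2) give $\mathbb E_J\,b(\Omega'_t)\le(\delta+\Delta_J)\mu$.

The average of $\Delta_J$ over $J$ is at most $\gamma$. Hence the expected fraction of indices whose label lies in the set $\Omega_t$ of their own interval is at most $2\alpha+2\gamma+3\delta$.

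*Step 3: the remaining heavy indices.* Any other heavy index has a label $e$ with $\tilde a^t(e)<a^t(e)/2$ at the start $t$ of its interval. For each $e$, stop at the first multiple $t$ of $\mu$ at which this inequality holds. The expected number of later occurrences of $e$ is at most twice the expected number of later occurrences that are not kept. Summing over $e$ and using Property 1, these indices make up an expected fraction of at most $2\alpha$.

Altogether, the expected fraction of heavy indices is at most
$$4\alpha+5\gamma\le73\nu^{3r+2}\gamma\le\nu^{3r+3}\gamma.$$
◀

**Proof of Theorem 2.** Use words of length $2\nu L_S+1$. Each takes $\beta=\nu(2\nu L_S+1)=\nu^{O(k^2)}$ bits, and $\beta\le M$ for large $c$. Let $N$ be the largest power of two not exceeding $m\lfloor M/\beta\rfloor$, so that $N\ge mM/(4\beta)$.

Pack $N$ words in order into the $m$ numbers, with earlier words and symbols in more significant positions and all unused bits zero. The reduction becomes a system of depth $S$, with its coins as $\omega$.

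In a hybrid, each word of the first input is at most the corresponding word of the second, unless some $u_j$ ends in $Q-1$. So the hybrid is infeasible with probability at most $N/Q\le\varepsilon$, and the system is admissible.

The pair defining $h_j$ first differs in word $j$, and is infeasible unless $x_j$ ends in $0$. Thus $\Pr[h_j\ne\bot]\ge(1-1/Q)/2$.

Apply Proposition 9 with no hint and $\mu=N$. The expected fraction of heavy indices is at most $\nu^{3S}\delta\le1/100$. In expectation, at least $N/4$ indices therefore have a label $e\in[d]$ with $a^0(e)\le\Gamma_S/N$. By the definition of $a^0$, this expectation is at most $d\,\Gamma_S/N$. Hence
$$d\ge N^2/(4\Gamma_S).$$

Finally, $1/\varepsilon\ge M^{1/k}\ge\Lambda^{ck}\ge\delta^{-20}$ for large $c$. So $\varepsilon\delta^{-10}\le\sqrt\varepsilon\le1/2$, and unrolling the recursion gives
$$\Gamma_S\le2\varepsilon\delta^{-10}+\varepsilon^{2k+1}(mM)^2\le3\varepsilon\delta^{-10}.$$
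It follows that $d\ge\delta^{10}(mM)^2/(192\beta^2\varepsilon)$. This is at least $(mM)^2/(\varepsilon\Lambda^{ck^2})$ when $c$ is a large enough absolute constant. ◀

## 5 More on reductions with large error

If a reduction splits into many parts, then on independent inputs most parts must have small error. This lets us apply Theorem 2 even when the overall success probability is tiny.

**Proof of Theorem 3.** Put $m'=m/g$ and $\varepsilon=2s/g$. Then $\varepsilon\le\frac12(m'M)^{-1/k}$ and $\log(m'M/\varepsilon)\le\Lambda$. By Theorem 2, a sound reduction for $m'$ inequalities with success probability $1-\varepsilon$ has dimension at least
$$d_0=\frac{(m'M)^2}{\varepsilon\Lambda^{ck^2}}.$$
By the minimax theorem, there is a distribution $\mathcal D$ on feasible pairs under which every sound pair of maps of dimension less than $d_0$ rejects with probability at least $\varepsilon$.

Draw the inputs of the $g$ groups independently from $\mathcal D$. Fix the coins of the reduction so that it still accepts with probability at least $2^{-s}$. Each part is now sound for its own group. Indeed, if a part accepted an infeasible pair, we could substitute that pair into an accepted input and contradict soundness.

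The parts accept independently. If $q$ of them have dimension less than $d_0$, then $2^{-s}\le(1-\varepsilon)^q\le2^{-\varepsilon q}$, so $q\le g/2$. Therefore
$$d\ge\frac g2\,d_0=\frac{m^2M^2}{4s\Lambda^{ck^2}}.$$
◀

▶ **Remark.** We have not proved a quadratic bound for oblivious reductions that have constant error and also mix all the inequalities. Each step of Proposition 9 gains a factor $1/\varepsilon$ and loses a power of $\nu$, so the induction makes no progress at constant error. We leave this case open, even for $m=1$.
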